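\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hphi}{\widehat\phi}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Note on the Exact Cost of a Bounded Unbiased\\ Shapley Value Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a utility function with values in $[0,1]$, every Shapley value (SV) lies in $[-1,1]$. The Group Testing-based SV estimator is unbiased but can leave this interval. Permutation sampling is unbiased and stays inside it, but needs $N+1$ utility evaluations for $N$ data points. We determine the least expected number of evaluations that gives both properties, over all adaptive algorithms. It is exactly the harmonic number $H_{N/2}$ for even $N$, and $H_{(N-1)/2}+1/N$ for odd $N$. Thus the logarithmic loss of sample reuse observed by \citet{note} cannot be avoided, although we show that it only adds to the cost of reaching a small variance. For all pairwise SV differences the answer is $\ln N+\log_2N+O(1)$. For monotone utilities, adaptive group testing removes the loss: $14$ evaluations suffice on average for every $N$, and the smallest fixed budget is $\log_2\ln N+O(1)$.
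\end{abstract}

\section{Introduction}

The Shapley value (SV) is a standard rule for dividing the utility of a trained model among the owners of its training data \citep{ghorbani,jia}. Each utility evaluation requires a training run, so in practice the owners are paid a Monte Carlo estimate. Two requirements on such a payment are natural. It should be \emph{unbiased}, so that errors average out over many transactions. It should also be \emph{bounded}: if utilities lie in $[0,1]$, then nobody's SV exceeds $1$ in absolute value, and nobody should be paid or charged more than that. Boundedness also lets one apply Hoeffding's inequality to independent repetitions with no loss in $N$.

Permutation sampling \citep{castro} meets both requirements with $N+1$ evaluations. SVARM \citep{svarm} meets them after a warm-up of $2N$ evaluations, and its stratified version after $\Theta(N\log N)$. The estimators that are unbiased from the first evaluation give up boundedness. One sample of the Group Testing-based estimator \citep{jia,note} can have magnitude of order $\log N$. The sampling distribution of \citet{ofa} and \citet{adalina} removes a logarithmic factor from the variance, but raises this magnitude to order $\sqrt N$.

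For group testing, the large magnitude is tied to low sample reuse. \citet{note} show that a test affects a given estimate with probability only $2/Z$, where $Z\approx2\ln N$, and the estimator compensates by multiplying by $Z$. They also recall from \citet{banzhaf} that no single sampling distribution makes the SV a difference of two conditional means. That result concerns one form of estimator. We ask a question about all of them:
\begin{center}
\emph{How many utility evaluations does one bounded unbiased estimate of all $N$ values take?}
\end{center}

We give the exact answer, which is $\ln N+O(1)$ (Theorem~\ref{thm:exact}). For a million data points it is about $13.7$ evaluations. The same logarithm enters additively when the variance must also be small (Theorem~\ref{thm:var}). For the SV differences on which group testing is built, a second logarithm appears (Theorem~\ref{thm:diff}). For monotone utilities, non-adaptive estimators save nothing, while an adaptive one has constant expected cost (Theorem~\ref{thm:mono}).

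Unbiased estimation within the range of the target is a classical topic \citep{hoeffding}, and payments that are correct in expectation after very few calls appear in mechanism design \citep{bks}. For the SV, we know of no earlier bounded unbiased estimator with $o(N)$ evaluations, and of no earlier lower bound for this task.

\section{Background}

\paragraph{Data Valuation.}
The data points, or players, form the set $\I=\{1,\dots,N\}$, with $N\ge2$. A utility function is any map $U:2^\I\to[0,1]$. We treat $U(\emptyset)$ as unknown, like every other value. We call $U$ \emph{Boolean} if it takes values in $\{0,1\}$, and \emph{monotone} if $U(S)\le U(S')$ whenever $S\subseteq S'$. We write $u:=2U-1$ and $H_n:=\sum_{k=1}^n1/k$.

\paragraph{The Shapley Value.}
The SV of player $i$ is
\[
\phi_i(U):=\frac1N\sum_{S\subseteq\I\setminus\{i\}}\binom{N-1}{|S|}^{-1}\big[U(S\cup\{i\})-U(S)\big].
\]
Let $s_i(S)=1$ if $i\in S$ and $s_i(S)=-1$ otherwise. The \emph{rank} $r_i(S)$ is the size of whichever of $S$ and $\I\setminus S$ contains $i$. Let $\mu_i$ be the distribution that picks a rank uniformly from $\{1,\dots,N\}$ and then a uniform subset with that rank. There are $2\binom{N-1}{r-1}$ subsets of rank $r$, so each has probability $1/\big(2r\binom Nr\big)$. Collecting the coefficient of each $U(S)$ gives
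\begin{equation}\label{eq:rep}
\phi_i(U)=2\sum_Ss_i(S)\mu_i(S)U(S)=\E_{S\sim\mu_i}\big[s_i(S)u(S)\big].
\end{equation}
The \emph{width} of $S$ is $w(S):=\min(|S|,N-|S|)$. Put $\mu^*(S):=\max_i\mu_i(S)$. This equals $1/(2N)$ for $S\in\{\emptyset,\I\}$ and $1/\big(2w(S)\binom N{|S|}\big)$ otherwise. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda_N:=\sum_S\mu^*(S)=\frac1N+\sum_{k=1}^{N-1}\frac1{2\min(k,N-k)}
=\begin{cases}H_{N/2},&N\text{ even},\\ H_{(N-1)/2}+1/N,&N\text{ odd}.\end{cases}
\end{equation}

\section{Exact Cost of a Bounded Unbiased SV Estimator}

An estimator draws a random seed, evaluates $U$ on a sequence of subsets, called \emph{tests}, and returns any function of what it has seen. Each test may depend on the earlier answers. The estimator is \emph{non-adaptive} if the tests depend only on the seed.

\begin{definition}
An estimator $\hphi$ is \emph{bounded unbiased} if, for every $U$, we have $\E[\hphi]=\phi(U)$ and $\hphi\in[-1,1]^N$ almost surely. Its \emph{cost on $U$} is the expected number of distinct tests, and its \emph{cost} is the supremum over $U$. It has \emph{budget} $T$ if it never makes more than $T$ tests.
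\end{definition}

Let $P_U(S)$ be the probability that the estimator tests $S$ on input $U$. Our lower bounds start from a standard coupling argument.

\begin{lemma}\label{lem:flip}
Let $X\in[-R,R]$ be an output of an estimator. If $U$ and $U'$ agree outside a family $\F$ of subsets, then $|\E X(U)-\E X(U')|\le2R\sum_{S\in\F}P_U(S)$.
\end{lemma}
\begin{proof}
Use the same seed on both inputs. The two runs coincide unless the run on $U$ tests a member of $\F$, and their outputs never differ by more than $2R$.
\end{proof}

\paragraph{Sharing tests between players.}
By \eqref{eq:rep}, player $i$ needs only one test with law $\mu_i$. The task is to couple the $N$ laws so that few distinct tests appear. Call a random list of subsets $(S_1,\dots,S_N)$ a \emph{plan} if
\begin{equation}\label{eq:plan}
\E\,\#\{i:r_i(S_i)=k\}=1\qquad\text{for }k=1,\dots,N.
\end{equation}
To \emph{symmetrize} a list, draw a uniform permutation $\tau$ of $\I$ and give player $\tau(i)$ the set $\tau(S_i)$. Then, with probability $1/2$, replace all the sets by their complements.

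\begin{lemma}\label{lem:plan}
In a symmetrized plan, $S_i$ has law $\mu_i$. Hence $\hphi_i:=s_i(S_i)u(S_i)$ is bounded unbiased.
\end{lemma}
\begin{proof}
Player $i$ inherits the rank of a uniformly random player, and this rank is uniform by \eqref{eq:plan}. The law of $S_i$ is invariant under complementation and under permutations that fix $i$. These maps act transitively on the subsets of each rank.
\end{proof}

Algorithm~\ref{alg:cycle} takes its tests to be the cycles of a random permutation of \emph{half} of the players. Each remaining player has a partner in that half, and uses the partner's test as a non-member.

\begin{algorithm}[t]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Number of players $N$, utility function $U(\cdot)$.}
\Output{An unbiased estimate $\hphi\in[-1,1]^N$.}
If $N$ is even, set $M\leftarrow N/2$. Otherwise draw $M\in\{\frac{N-1}2,\frac{N+1}2\}$ with $\Pr[M=m]=m/N$.

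Draw a uniform permutation of $\{1,\dots,M\}$. For $i\le M$, let $S_i$ be the cycle containing $i$.

For $i>M$, set $S_i\leftarrow S_{\min(i-M,M)}$.

If there is only one cycle, replace all the $S_i$ by $\I$ with probability $0$, $1/2$ or $1$, according as $M<N/2$, $M=N/2$ or $M>N/2$.

Symmetrize $(S_1,\dots,S_N)$ and evaluate $U$ once on each distinct set.

$\hphi_i\leftarrow s_i(S_i)\,(2U(S_i)-1)$ for all $i\in\I$.
\caption{Cycle-Based SV Estimation.}\label{alg:cycle}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Algorithm~\ref{alg:cycle} is bounded unbiased and has cost $\Lambda_N$, which is the minimum possible. More generally, for every $R\ge1$, the minimum cost of an unbiased estimator with values in $[-R,R]^N$ is $\Lambda_N/R$. The lower bound holds on each Boolean $U$.
\end{theorem}
\begin{proof}
Let $U$ be Boolean. By \eqref{eq:rep}, flipping its value at $S$ changes $\phi_i$ by $2\mu_i(S)$ in absolute value. Lemma~\ref{lem:flip} gives
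\begin{equation}\label{eq:each}
P_U(S)\ge\mu^*(S)/R\qquad\text{for every }S.
\end{equation}
Summing over $S$ proves the lower bound.

Next we check that lines 1--4 produce a plan. In a uniform permutation of $M$ points, the cycle through a given point has a uniform length in $\{1,\dots,M\}$, and the expected number of cycles is $H_M$. Fix $k<N/2$. The players $i\le M$ whose cycle has length $k$ have rank $k$, and their expected number is $1$. The players $i>M$ who use a cycle of length $k$ have rank $N-k$. Their expected number is $\E[(N-M)/M]$, which is $1$ for both parities of $N$. The replacement in line~4 has probability $1/N$ and gives all $N$ players rank $N$. For even $N$, a single cycle is kept with probability $1/N$ and gives all players rank $N/2$. This proves \eqref{eq:plan}.

The cost is $\E[H_M]$. For even $N$ this is $H_{N/2}$. For $N=2n+1$ it is $H_n+\frac{n+1}N\cdot\frac1{n+1}$. Both equal $\Lambda_N$. For general $R$, return $R\hphi$ with probability $1/R$, and otherwise return $0$ without testing.
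\end{proof}

Random cycle partitions have been used to represent the SV and its potential \citep{casajus,cfh}, and to sample in games with externalities \citep{skibski}. The number $\Lambda_N$ is the max-Doeblin coefficient of $\mu_1,\dots,\mu_N$ in the sense of \citet{makur}. They show that some coupling attains this coefficient when the second largest probabilities sum to at most $1$, and that in general none need do so. Their condition fails here for large $N$, yet Algorithm~\ref{alg:cycle} attains the coefficient.

The answer changes little if the number of tests must be fixed, or if a small bias is allowed. The remaining theorems are proved in the Appendix.

\begin{theorem}\label{thm:robust}
(a) The smallest budget of a bounded unbiased estimator lies between $\lceil\Lambda_N\rceil$ and $\lceil\Lambda_N\rceil+2$.

(b) If $\hphi\in[-1,1]^N$ and $\norm{\E\hphi-\phi(U)}_\infty\le b$ for every $U$, then the cost is at least $\ln\frac N{2+2bN}-2$.
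\end{theorem}

The average of the $N$ values is at most $1/N$. By (b), allowing a bias of that order saves only $O(1)$ evaluations.

\begin{remark}
For even $N$, the payments can also be made to sum to $U(\I)-U(\emptyset)$ on every run. Let $X$ be the output of Algorithm~\ref{alg:cycle} conditioned on no replacement in line~4. Each test then serves equally many members and non-members, so $\sum_iX_i=0$. The estimate $(1-\frac1N)X_i+\frac1N(U(\I)-U(\emptyset))$ is bounded unbiased, and its cost is $2+(N\Lambda_N-1)/(N-1)<\Lambda_N+3$.
\end{remark}

\section{Consequences for Sample Reuse}

Several recent estimators update every player after every test \citep{svarm,ofa,adalina}, but they do so with very unequal weights. To take the weights into account, define the \emph{reuse rate} of an unbiased estimator with values in $[-R,R]^N$ to be $1/(R\cdot\mathrm{cost})$. This agrees with the usual examples. One permutation has rate $1/(N+1)$. For the Banzhaf value, $s_i(S)u(S)$ with one uniform subset $S$ has rate $1$. One test of the dummy player estimator of \citet[Algorithm~2]{note}, applied to $U-\frac12$, has $R=Z/2$ with $Z=2H_N$. Its rate is $2/Z$, exactly the fraction of effective samples computed there.

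By Theorem~\ref{thm:exact}, the best reuse rate of any SV estimator is $1/\Lambda_N$. Since $0<Z/2-\Lambda_N<\ln2$, \emph{group testing has an asymptotically optimal reuse rate}, even among adaptive and nonlinear estimators.

A single run of Algorithm~\ref{alg:cycle} is noisy, and averaging independent runs multiplies the cost $\Lambda_N$ by the number of runs. The next result shows that the logarithm has to be paid only once.

\begin{theorem}\label{thm:var}
Let $N\to\infty$ and $\sigma\to0$ with $\sigma\ge1/N$. The minimum cost of a bounded unbiased estimator with $\frac1N\E\norm{\hphi-\phi(U)}_2^2\le\sigma^2$ for every $U$ is
\[
\ln N+\Big(\frac{\pi^2}4+o(1)\Big)\frac1{\sigma^2}.
\]
\end{theorem}

For comparison, the importance sampling estimator of \citet{adalina}, applied to $U-\frac12$ with $T$ tests, has average variance at most $J_N^2/(4T)$, where $J_N:=\sum_{k=1}^{N-1}(k(N-k))^{-1/2}\to\pi$. So the second term is already achieved without boundedness. Theorem~\ref{thm:var} says that boundedness leaves its constant unchanged and adds $\ln N$ evaluations.

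\section{Bounded Unbiased Estimation of SV Differences}

The Group Testing-based estimator works with the differences $\Delta_{i,j}:=\phi_i-\phi_j$. Say that $S$ \emph{separates} $i$ and $j$ if it contains exactly one of them. Put $\nu_k:=\frac1k+\frac1{N-k}$. Subtracting two instances of \eqref{eq:rep} recovers the identity of \citet{jia}:
\begin{equation}\label{eq:diff}
\Delta_{i,j}=\E_{S\sim\mu_{ij}}\big[s_i(S)u(S)\big],\qquad
\mu_{ij}(S):=\frac{\nu_{|S|}}{2\binom N{|S|}}\quad\text{for $S$ separating $i$ and $j$.}
\end{equation}
Here $\mu_{ij}$ is the group testing distribution conditioned on separating $i$ and $j$. Under it, $|S|$ is uniform on $\{1,\dots,N-1\}$. In particular $\Delta_{i,j}\in[-1,1]$, whereas differences of the outputs of Algorithm~\ref{alg:cycle} range over $[-2,2]$. We therefore ask for unbiased estimates $\widehat\Delta_{i,j}\in[-1,1]$ for all $i<j$. They need not be the differences of a single vector.

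\begin{theorem}\label{thm:diff}
The minimum cost of a bounded unbiased estimator of all SV differences is $\ln N+\log_2N+O(1)$. On each Boolean $U$, every such estimator has cost at least $H_{N-1}+\log_2N-3$.
\end{theorem}

The two terms have different causes. Unbiasedness forces about $\ln N$ tests that are very small or very large. Boundedness also forces the tests to separate every pair, which takes $\log_2N$ bits. Very small and very large tests supply almost none of these bits, so the two costs add.

\section{Adaptive Group Testing for Monotone Utilities}

In classical group testing, a negative result for a pool settles all of its subsets. The Group Testing-based SV estimator makes no such inference, and for general utilities none is possible. For monotone utilities it is possible, and it reduces the cost to a constant.

\begin{theorem}\label{thm:mono}
Suppose that the estimator has to be bounded unbiased only on monotone utilities, and measure its cost and budget on these.
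\begin{enumerate}
\item[(a)] The minimum cost of a non-adaptive estimator is still $\Lambda_N$.
\item[(b)] The smallest budget lies between $L_N$ and $L_N+3$, where $L_N:=\lceil\log_2(\Lambda_N+1)\rceil$.
\item[(c)] For every $N$, there is an adaptive estimator with cost at most $14$.
\end{enumerate}
\end{theorem}

For $N=10^6$, part (b) gives a budget of $7$. The estimator in (c) uses a plan whose tests share a common core. It evaluates the core, and then finds the outcomes of all the tests by binary splitting, as in adaptive group testing \citep{sobel}.

\begin{remark}
A monotone utility has values $\phi_i\in[0,1]$, but the estimates above can be negative. If they must lie in $[0,1]$, the minimum cost is between $\log_2N$ and $\lceil\log_2(N+2)\rceil$. Indeed, on $U(S)=\ind[j\in S]$ the output must be the $j$-th unit vector, and identifying a uniform $j$ takes at least $\log_2N$ binary answers on average. Conversely, round $U$ as in Appendix~\ref{app:mono} and find the marginal contributions along one random permutation by binary search.
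\end{remark}

\section{Conclusion}

One bounded unbiased estimate of all $N$ Shapley values takes exactly $\Lambda_N\approx\ln N$ evaluations on average. This is within $\ln2$ of the quantity $Z/2$ that measures the loss of sample reuse in group testing, so that loss is a property of the SV itself. It is paid only once when the variance is reduced, and adaptivity removes it for monotone utilities. The constant $14$ and the additive constant in Theorem~\ref{thm:diff} are not optimized, and we do not know their best values.

\appendix
\section{Proofs}

\subsection{Proof for Theorem~\ref{thm:robust}}\label{app:robust}

\paragraph{Part (a).}
The lower bound follows from Theorem~\ref{thm:exact}. For the upper bound, let $K:=\lfloor N/2\rfloor$. We use two steps that will be needed again in Appendix~\ref{app:mono}.

\emph{Selecting small ranks.} We use systematic sampling \citep{madow}. Draw $\xi$ uniformly from $(0,1]$, and select each $k\le K$ for which $(H_{k-1},H_k]$ meets $\xi+\mathbb Z$. Then $k$ is selected with probability $1/k$. The selected ranks $k_1<\dots<k_r$ number $r\le\lceil H_K\rceil\le\lceil\Lambda_N\rceil$. If $k<k'$ are both selected, then
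\[
1<H_{k'}-H_{k-1}\le(k'-k+1)/k,
\]
so $k'\ge2k$. Hence $k_{t+1}\ge2k_t$ and $\sum_tk_t<2K\le N$.

\emph{Completing a plan.} Suppose that some players have received sets of rank at most $K$, and that \eqref{eq:plan} holds for all $k\le K$. On average $N-K$ players remain. Independently draw $\kappa$ uniformly from $\{K+1,\dots,N\}$. The two sets $\{1,\dots,\kappa\}$ and $\{N-\kappa+1,\dots,N\}$ cover $\I$. Give each remaining player one that contains it. Now \eqref{eq:plan} holds for every $k$, and at most two sets have been added.

To prove (a), take disjoint sets of sizes $k_1,\dots,k_r$ and give each to its own members. Rank $k\le K$ is then used by $k\cdot\frac1k=1$ player on average. Complete the plan and apply Lemma~\ref{lem:plan}. There are at most $r+2$ tests.

\paragraph{Part (b).}
Let $P(S)$ be the probability of testing $S$ on the zero utility. Fix $i$, and let $\F$ consist of the sets $S\ni i$ with $P(S)<\mu_i(S)$. The indicator of $\F$ is a utility function, and its $i$-th SV is $2\mu_i(\F)$. Lemma~\ref{lem:flip} gives $2\mu_i(\F)-2b\le2\sum_{S\in\F}P(S)$. The same argument applies to the sets that omit $i$. Together they give $\sum_S(\mu_i(S)-P(S))_+\le2b$.

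At least $w(S)$ players have $\mu_i(S)=\mu^*(S)$, so summing over $i$ yields
\[
\sum_Sw(S)\,\big(\mu^*(S)-P(S)\big)_+\le2bN.
\]
With $\ell:=\lfloor bN\rfloor+1$, the cost is therefore at least
\[
\sum_{S:\,w(S)\ge\ell}\mu^*(S)-2\ \ge\sum_{\ell\le k<N/2}\frac1k-2\ \ge\ \ln\frac N{2\ell}-2.
\]
Since $\ell\le1+bN$, this proves (b). \qed

\subsection{Proof for Theorem~\ref{thm:var}}

For $0<\theta<1/2$, let $\K:=\{k:\min(k,N-k)\ge\theta N\}$.

\paragraph{The estimator.}
Let $a_i(k)$ and $b_i(k)$ be the averages of $u$ over the size-$k$ subsets that contain and omit $i$, respectively. By \eqref{eq:rep},
\begin{equation}\label{eq:layers}
\phi_i=\frac1{2N}\Big(\sum_{k=1}^Na_i(k)-\sum_{k=0}^{N-1}b_i(k)\Big).
\end{equation}
Take a large parameter $t$ and set $\theta:=t^{-4/3}$. Draw $k$ uniformly from $\{1,\dots,N\}$ and put $p:=k/N$. In both cases below we cover the players by sets of one size, as in the warm-up of Stratified SVARM \citep{svarm}.

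If $k\notin\K$, cover $\I$ by $\lceil N/k\rceil$ sets of size $k$ and give each player a set that contains it. Symmetrize, and return $X_i:=s_i(S_i)u(S_i)$. Its conditional mean is $(a_i(k)-b_i(N-k))/2$.

If $k\in\K$, test $m:=\lceil t/\sqrt{p(1-p)}\rceil$ independent uniform subsets of size $k$. This is the allocation over sizes used by \citet{ofa} and \citet{adalina}. In addition, put $w:=\min(k,N-k)$ and cover $\I$ by $\lceil N/w\rceil$ intervals of length $w$. The first and last intervals are disjoint. Complement the intervals if $k>N/2$. This gives \emph{backup tests} of size $k$. Assign to each player one that contains it and one that omits it, and then relabel by an independent uniform permutation. Return
\[
X_i:=\tfrac12(\widehat a_i-\widehat b_i),
\]
where $\widehat a_i$ and $\widehat b_i$ average $u$ over those of the $m$ independent tests that contain and omit $i$. An empty average is replaced by the value of $u$ on the corresponding backup test.

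Condition on $k$ and on which of the $m$ tests contain $i$. At most one average uses a backup test, so $\widehat a_i$ and $\widehat b_i$ are independent. Their means are $a_i(k)$ and $b_i(k)$. Since $\K$ is symmetric under $k\mapsto N-k$, equation \eqref{eq:layers} shows that $X$ is unbiased. It is bounded by construction.

\paragraph{Its cost.}
By convexity, $J_N\le\int_0^N(x(N-x))^{-1/2}dx=\pi$. The independent tests cost at most $tJ_N+1$ on average. The case $k\notin\K$ contributes at most $H_N+1$, and the backup tests at most $3+2\ln(1/\theta)$. The total is at most $\ln N+\pi t+O(\log t)$.

\paragraph{Its variance.}
Let $k\in\K$, and let $A\sim\mathrm{Bin}(m,p)$ count the independent tests that contain $i$. We have
\[
\E\frac1{\max(A,1)}\le\E\Big[\frac1{A+1}+\frac3{(A+1)(A+2)}\Big]\le\frac1{mp}+\frac3{(mp)^2},
\]
and likewise for $m-A$. Since $m\min(p,1-p)\ge t\sqrt\theta=t^{1/3}$,
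\[
\mathrm{Var}(X_i\mid k)\le\frac{1+3t^{-1/3}}{4mp(1-p)}\le\frac{1+3t^{-1/3}}{4t\sqrt{p(1-p)}}.
\]
Let $\beta$ be the indicator vector of a uniform size-$k$ subset $S$. Then $\E[X\mid k]=\E[u(S)(\beta-\E\beta)]/(2p(1-p))$. The covariance matrix of $\beta$ has largest eigenvalue $p(1-p)N/(N-1)$. By Cauchy--Schwarz,
\[
\norm{\E[X\mid k]}_2^2\le\frac1{2p(1-p)}=\frac{N\nu_k}2.
\]
Finally, $\Pr[k\notin\K]\le2\theta+1/N$ and $\sum_k\nu_k/2=H_{N-1}$. Averaging over $k$ gives
\[
\frac1N\E\norm{X-\phi}_2^2\le\frac1N\E\norm X_2^2\le(1+3t^{-1/3})\frac\pi{4t}+2t^{-4/3}+\frac{1+H_N}N.
\]
If $t\to\infty$ and $t\le\sqrt N$, this is $(1+o(1))\pi/(4t)$. If $t>\sqrt N$, average $n:=\lceil t/\sqrt N\rceil$ independent copies with parameter $t/n$, and note that $n\ln N=o(t)$. In both cases the cost is at most $\ln N+(\pi+o(1))t$ and the average variance is at most $(1+o(1))\pi/(4t)$. A choice of $t=(1+o(1))\pi/(4\sigma^2)$ proves the upper bound.

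\paragraph{Lower bound.}
We use a weighted form of the decision tree argument of \citet{os}. Let the values $u(S)$ be independent uniform signs. Expectations now include this choice. Let $Q$ be the family of tested sets, $P(S):=\Pr[S\in Q]$, and $m_k:=\sum_{|S|=k}P(S)$. The cost is at least $\sum_km_k$. By \eqref{eq:each}, $P(S)\ge\mu^*(S)>0$. Define
\[
Y_i:=\sum_{S\in Q}\frac{s_i(S)\mu_i(S)}{P(S)}\,u(S),\qquad V_i:=\sum_S\frac{\mu_i(S)^2}{P(S)}.
\]
Each new answer is a uniform sign given the past, so $\E Y_i^2=V_i$. An untested value remains a uniform sign given the whole run. With unbiasedness, this gives
\[
\E\big[\hphi_i\,u(S)\ind[S\in Q]\big]=\E[\hphi_i\,u(S)]=\E[\phi_i\,u(S)]=s_i(S)\mu_i(S).
\]
So $\E[\hphi_iY_i]=V_i$, and Cauchy--Schwarz gives $\E\hphi_i^2\ge V_i$. Subtracting $\E\phi_i^2=\sum_S\mu_i(S)^2$, we obtain
\[
\E(\hphi_i-\phi_i)^2\ge\sum_S\mu_i(S)^2\Big(\frac1{P(S)}-1\Big).
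\]
All terms are nonnegative. Fix $\theta$, keep the sizes in $\K$, and sum over $i$. For $|S|=k$ we have $\sum_i\mu_i(S)^2=\nu_k/\big(4\binom Nk^2\big)$, and also $\sum_{|S|=k}1/P(S)\ge\binom Nk^2/m_k$. Hence
\[
N\sigma^2+\sum_{k\in\K}\frac{\nu_k}{4\binom Nk}\ \ge\ \sum_{k\in\K}\frac{\nu_k}{4m_k}\ \ge\ \frac{\big(\sum_{k\in\K}\sqrt{\nu_k}\big)^2}{4\sum_{k\in\K}m_k}.
\]
The sum on the left is exponentially small in $N$, so it is $o(N\sigma^2)$. Moreover, $N^{-1/2}\sum_{k\in\K}\sqrt{\nu_k}$ tends to $c_\theta:=\int_\theta^{1-\theta}(p(1-p))^{-1/2}dp$. Thus $\sum_{k\in\K}m_k\ge(c_\theta^2/4-o(1))/\sigma^2$. The other sizes contribute
\[
\sum_{k\notin\K}m_k\ge\sum_{1\le k<\theta N}\frac1k\ge\ln N+\ln\theta,
\]
because $P\ge\mu^*$. For fixed $\theta$ we have $\ln\theta=o(\sigma^{-2})$, and $c_\theta\to\pi$ as $\theta\to0$. This proves the lower bound. \qed

\subsection{Proof for Theorem~\ref{thm:diff}}

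\paragraph{Lower bound.}
Fix a Boolean $U$, and let $m_k$ be the expected number of tests of size $k$, for $1\le k\le N-1$. Every such set separates some pair. Lemma~\ref{lem:flip} and \eqref{eq:diff} therefore give $m_k\ge\nu_k/2$.

We claim that the tests separate every pair almost surely. Fix $i<j$. Let $U^\pm(S)$ equal $(1\pm s_i(S))/2$ if $S$ separates $i$ and $j$, and $U(S)$ otherwise. Then $\Delta_{i,j}(U^\pm)=\pm1$, so a bounded unbiased estimate equals $\pm1$ almost surely on $U^\pm$. For a seed whose run on $U$ never separates $i$ and $j$, the runs on $U^+$ and $U^-$ coincide. Such seeds must have probability zero.

We now use the entropy bound for separating systems \citep{katona}. Let $h$ be the binary entropy in bits. A uniformly random player is determined by its memberships in the tests, so subadditivity of entropy gives $\sum_km_kh(k/N)\ge\log_2N$. Consequently
\[
\sum_km_k\ge\log_2N+\sum_k\frac{\nu_k}2\big(1-h(k/N)\big)=\log_2N+H_{N-1}-\sum_{k=1}^{N-1}\frac{h(k/N)}k.
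\]
Since $h(p)\le p\log_2(e/p)$ and $N!\ge(N/e)^N$, the last sum is at most $2\log_2e<3$.

\paragraph{Reduction of the upper bound.}
We may assume that $N$ is large. We use the following form of Hall's theorem \citep{artstein}. Let $D$ be a random subset of a finite set, and let $\lambda$ be a distribution on that set. Then $D$ can be coupled with a point $w\sim\lambda$ so that $w\in D$ almost surely if and only if
\begin{equation}\label{eq:hall}
\Pr[D\subseteq B]\le\lambda(B)\qquad\text{for every subset }B.
\end{equation}
Let $\lambda$ be the law of $\min(k,N-k)$ for a uniform $k\in\{1,\dots,N-1\}$. Consider a random family $\F$ of tests whose law is invariant under relabeling and under complementing all members. Let $D_{ij}$ be the set of widths of the members that separate $i$ and $j$.

Suppose that $D_{12}$ satisfies \eqref{eq:hall}, so that every $D_{ij}$ does. Each pair draws a width $w\in D_{ij}$ from the conditional law given by the coupling. It then picks a uniform member $S$ of $\F$ that has width $w$ and separates it. By invariance, given $w$, this set is uniform among all separating sets of width $w$. So $S\sim\mu_{ij}$, and $\widehat\Delta_{i,j}:=s_i(S)u(S)$ is bounded unbiased.

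We take $\F$ to be the union of three independent families, and complement it with probability $1/2$. Complementing does not affect $D_{12}$. Fix $B$, and put $\eta:=\lambda(B)$ and $x:=1-\eta$. Call a size \emph{good} if its width is not in $B$. There are $y:=x(N-1)$ good sizes in $\{1,\dots,N-1\}$, and they are symmetric under $k\mapsto N-k$. Let $f_a$ be the probability that the $a$-th family has no set of good size that separates players $1$ and $2$. We must show that $f_1f_2f_3\le\eta$.

\paragraph{First family.}
Take the cycles of a uniform permutation of $\I$. There are $H_N$ on average. The cycle of player $1$ has good size and omits player $2$ with probability $\sum_{k\text{ good}}\frac1N\cdot\frac{N-k}{N-1}=x/2$. The same holds with the players exchanged. The two players lie in different cycles of prescribed lengths with probability at most $1/(N(N-1))$, so both events occur with probability at most $x^2$. Hence $f_1\le1-x+x^2$.

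\paragraph{Second family.}
Take $C$ independent sets, where $C$ is a constant chosen below. Each has a uniform size in $\{1,\dots,N-1\}$ and is uniform given its size. A set of size $k$ separates the pair with probability $\frac{2k(N-k)}{N(N-1)}\ge\frac{\min(k,N-k)}{N-1}$. Each width comes from at most two sizes, so the widths of the $y$ good sizes sum to at least $y^2/4$. Hence $f_2\le(1-x^2/4)^C\le e^{-Cx^2/4}$.

\paragraph{Third family.}
Let $L:=\lceil\log_2N\rceil$. For $s=1,\dots,L$, independently draw a uniform integer $k_s$ from the interval
\[
\Big[\frac N2,\ \frac N2\Big(1+\frac1{(s+1)^2}\Big)\Big],
\]
and put $p_s:=k_s/N$. For large $N$, this interval contains at least $N/(4(s+1)^2)$ integers, whose widths are distinct. Since $|B|\le\eta N$, the size $k_s$ fails to be good with probability at most $4(s+1)^2\eta$.

Build sets $A_1,\dots,A_L$ in order. The sets $A_1,\dots,A_{s-1}$ divide the players into cells with equal memberships. From a cell of size $n$, put $\lfloor p_sn\rfloor$ or $\lceil p_sn\rceil$ players in $A_s$, rounding so that $|A_s|=k_s$. Both parts of the cell have size at most $p_sn+1$. As $p_s\le3/4$ and $\prod_{s\ge1}(1+(s+1)^{-2})<2$, each cell after $\ell$ steps has size at most $2^{1-\ell}N+4$. The final cells have size at most $6$, so three more sets suffice to separate every pair. The family consists of these $L+3$ sets, uniformly relabeled.

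If $B=\emptyset$, then $f_3=0$. Suppose that $B\ne\emptyset$ and $\eta<1/2$. Then $\eta\ge1/(N-1)$, so $\ell:=\lceil\log_2(1/\eta)\rceil\le L$. Let $G$ count the sizes among $k_1,\dots,k_\ell$ that are not good. If no set of good size separates the pair, then player $2$ lies in one of at most $2^G$ cells of step $\ell$, determined by the cell of player $1$. Using $2^{-\ell}\le\eta<2^{1-\ell}$, we get
\[
f_3\le\frac{2^{1-\ell}N+4}{N-1}\,\E[2^G]\le8\eta\prod_{s\le\ell}\big(1+4(s+1)^2\eta\big)\le8\eta\exp\big(8\ell(\ell+1)^22^{-\ell}\big)\le C_0\eta
\]
for an absolute constant $C_0$.

\paragraph{Combining the families.}
Choose an integer $C\ge\max(8,16\ln C_0)$. If $x\le1/2$, then
\[
f_1f_2\le(1-x)(1+2x^2)e^{-2x^2}\le\eta.
\]
If $x>1/2$, then $f_2f_3\le e^{-C/16}C_0\eta\le\eta$. So \eqref{eq:hall} holds, and the cost is at most $H_N+\lceil\log_2N\rceil+C+3$. \qed

\subsection{Proof for Theorem~\ref{thm:mono}}\label{app:mono}

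\paragraph{Part (a) and the lower bound in (b).}
Fix $S$, and let $U_S(A):=\ind[|A|>|S|]$. This utility is monotone, and it remains monotone when its value at $S$ is raised to $1$. By Lemma~\ref{lem:flip}, $P_{U_S}(S)\ge\mu^*(S)$. For a non-adaptive estimator this probability does not depend on the input, so the cost is at least $\Lambda_N$. Algorithm~\ref{alg:cycle} is non-adaptive and attains it.

Now consider an adaptive estimator with budget $T$. For a fixed seed, its runs on all monotone Boolean inputs form a binary tree with at most $2^T-1$ tests. Each $S$ occurs in this tree with probability at least $\mu^*(S)$. Hence $2^T-1\ge\Lambda_N$, that is, $T\ge L_N$.

\paragraph{Rounding.}
Draw $\vartheta$ uniformly from $(0,1]$ and replace $U$ by $\ind[U\ge\vartheta]$. This utility is monotone and Boolean, its mean is $U$, and one evaluation of it takes one evaluation of $U$. Since the SV is linear, it suffices to prove the upper bounds for monotone Boolean utilities.

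\paragraph{The upper bound in (b).}
Select $k_1<\dots<k_r\le N/2$ as in Appendix~\ref{app:robust}, and put $k_0:=0$. For each $t$ and each $i$ with $k_{t-1}<i\le k_t$, do the following with probability $k_t/(2(k_t-k_{t-1}))$: give player $i$ the set $\{1,\dots,k_t\}$, and give player $N+1-i$ the set $\{1,\dots,N-k_t\}$. This probability is at most $1$ because $k_t\ge2k_{t-1}$. Both players get rank $k_t$, and no player is served twice. A selected rank $k$ is thus used by $k$ players on average, so \eqref{eq:plan} holds for $k\le N/2$.

Complete the plan with at most two more sets, and symmetrize. The other sets, at most $2r$ in number, form a chain. A monotone Boolean function has at most $2r+1$ patterns on this chain, so binary search finds all its values with $\lceil\log_2(2r+1)\rceil$ tests. Since $r\le\lceil\Lambda_N\rceil\le2^{L_N}-1$, the total is at most $(L_N+1)+2$.

\paragraph{Part (c).}
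Draw $k$ uniformly from $\{1,\dots,N\}$, and put $c:=\lfloor k/2\rfloor$ and $d:=\lceil k/2\rceil$. Let the core be $A:=\{1,\dots,c\}$. Cover $\I\setminus A$ by $m:=\lceil(N-c)/d\rceil$ of its subsets $B_1,\dots,B_m$, each of size $d$. Give each player one of the sets $A\cup B_t$ that contains it. All ranks equal $k$, so this is a plan.

Symmetrize the plan. Put $W:=U$ if the sets are not complemented, and $W(S):=1-U(\I\setminus S)$ if they are. In both cases $W$ is monotone, Boolean and independent of $k$ and of the relabeling. By Lemma~\ref{lem:plan}, it remains to find all the values $W(A\cup B_t)$, where $A$ and $B_t$ now denote the uniformly relabeled sets.

Arrange $1,\dots,m$ as the leaves of the binary tree of dyadic intervals, and contract the nodes that have only one child. To a node $v$ associate the set $S_v$, the union of $A$ and all $B_t$ below $v$. First test $A$. If $W(A)=1$, all the values are $1$. Otherwise test the root, and test both children of every internal node whose outcome is $1$. An outcome $0$ at a node implies $0$ at all leaves below it. This finds all the values with at most $2+2Y$ tests, where $Y$ counts the internal nodes $v$ with $W(A)=0$ and $W(S_v)=1$.

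Let $g(j)$ be the average of $W$ over the subsets of size $j$, and put $\gamma_j:=g(j)-g(j-1)$. By monotonicity, $\gamma_j\ge0$ and $\sum_{j=1}^N\gamma_j\le1$. Given $k$, each of $A\subseteq S_v$ is uniform among the sets of its size. Therefore
\[
\Pr[W(A)=0,\ W(S_v)=1\mid k]=g(|S_v|)-g(c)=\sum_{j:\,c<j\le|S_v|}\gamma_j.
\]
Writing $n_k(j)$ for the number of internal nodes with $|S_v|\ge j$, we obtain
\[
\E Y=\sum_{j=1}^N\gamma_j\cdot\frac1N\sum_{k:\,\lfloor k/2\rfloor<j}n_k(j).
\]
An internal node comes from a dyadic interval of some length $2^s\ge2$. It splits after a leaf $t\le m-1$ that is an odd multiple of $2^{s-1}$, and $t$ determines the node. Its set has size at most $c+2^sd\le3\cdot2^{s-1}d$. So if $|S_v|\ge j$, then $t$ is a multiple of the smallest number in $\{1,2,4,\dots\}$ that is at least $j/(3d)$. Since $m-1\le N/d$,
\[
n_k(j)\le(m-1)\frac{3d}j\le\frac{3N}j.
\]
Fewer than $2j$ values of $k$ satisfy $\lfloor k/2\rfloor<j$. Hence $\E Y\le6\sum_j\gamma_j\le6$, and the cost is at most $2+2\cdot6=14$. \qed

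\end{document}
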